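\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Compass-free localization in mobile networks\\ via virtual lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that one anchor can localize a large mobile network without compasses, to the accuracy of a single local measurement. Each agent measures its own motion, including its turns, and the relative poses of nearby nodes. The errors are independent, unbiased, and bounded by $\sigma$. The anchor is fixed and knows its position and heading. The agents follow arbitrary trajectories of bounded speed that do not depend on the noise and that keep a square of side $L$ covered, where the unit of length is comparable to the sensing range.

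When $\sigma\log L$ is below an absolute constant, we give a \emph{distributed} algorithm under which every agent in the square has mean-square error $O(\sigma^2)$ at every time after $O(L^2)$ rounds. The constant does not depend on $L$ or on the number of agents, and each agent stores $O(\log L)$ numbers. A version with constant memory has error $O(\sigma\log L)$ with high probability. We also show that every estimator, even a centralized one, has worst-case mean-square error $\Omega(\sigma^2(1+L^2/t))$ after $t$ rounds. The accuracy and the start-up time are therefore both of optimal order. The construction uses a \emph{virtual lattice} of points, which the agents pass among themselves and hold in shape by barycentric updates.
\end{abstract}

\section{Introduction}\label{intro}
In network localization, nodes compute their coordinates from local measurements and from a few anchors whose positions are known. For mobile nodes the task never ends, because odometry adds new errors at every step. It is harder still without compasses. Headings then drift, and a heading error $\phi$ becomes a position error $L\phi$ at distance $L$.

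Barycentric coordinates turn static localization into a linear iteration \cite{diloc,echo}. Safavi and Khan \cite{vch} carried this idea to mobile networks. Their agents remember the places where they met other nodes, and update inside a virtual convex hull of those places. They prove that one anchor suffices in the absence of noise, under conditions on how fast information propagates. Two questions are left open. First, the error under noise is assessed by simulation, and neither \cite{vch} nor its sequels \cite{opp,survey} determine how it grows with the network. Second, the model in \cite{vch} provides only relative angles, whereas the update adds the motion vector in global coordinates, which presupposes a common heading.

Results on error growth commonly make the same presupposition. The covariance bounds of \cite{mr} assume that each robot knows its orientation with bounded error. Ref.~\cite{bh} shows that, in a common frame, the best linear unbiased estimate on a planar grid from one set of measurements has variance logarithmic in the distance to the anchor. Without a common frame, one set of noisy relative angles on a planar grid does not determine distant headings even approximately \cite{abbe}. Compass-free methods recover the poses of neighbors \cite{cn}, or correct drift by consensus with a graph-dependent error bound \cite{drift}. We know of no earlier bound on absolute position error, for one anchor, local sensing and drifting headings, that does not grow with the region.

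In this paper we prove such a bound. The agents move arbitrarily at bounded speed, independently of the noise, while covering a square of side $L$. Their measurement errors are independent, unbiased and at most $\sigma$, with $\sigma\log L$ small. The main result, Theorem~\ref{main}, is a distributed algorithm with mean-square error $O(\sigma^2)$ at all times after $O(L^2)$ rounds. Theorem~\ref{lower} shows that neither order can be improved. The analysis treats the exact measurement model, without linearization.

To see the size of the gain, take $N\asymp L^2$ agents. By Theorem~\ref{lower}, an estimator that uses only a bounded number of rounds has worst-case mean-square error $\Omega(\sigma^2N)$. Our algorithm has error $O(\sigma^2)$ for $N$ up to $e^{c/\sigma}$. Unlike \cite{vch}, we do not treat sparse networks in which agents are usually isolated.

Several ingredients have precedents. Tracking virtual points by odometry comes from \cite{vch}. Stationary virtual nodes emulated by mobile ones appear in \cite{vn}, where locations are already known. Complex weights give formation laws that need no common frame \cite{cl}, and signed barycentric weights are used in \cite{echo}. Our boundary rule is a discrete relative of reflection with unequal scales \cite{hest}. The principle that rigidity preserves orientation in a planar crystal is known in statistical mechanics \cite{hmr}.

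Section~\ref{model} gives the model, and Section~\ref{geom} introduces the virtual lattice. Sections~\ref{alg} and~\ref{analysis} present and analyze the constant-memory algorithm. Section~\ref{sharp} modifies it to reach the optimal error. Section~\ref{limits} proves the lower bound, and Section~\ref{concl} concludes. Most lemmas are proved in the appendices.

\section{Preliminaries and Problem formulation}\label{model}
Identify $\mathbb R^2$ with $\mathbb C$, and let $Q=[0,L]^2$, $L\ge13$, be the region of interest. Time proceeds in synchronous rounds. At time $k$, node $i$ has position $x_k^{i*}$ and heading $h_k^i$, with $|h^i_k|=1$. The \emph{body coordinate} of a point $y$ is $(y-x_k^{i*})/h_k^i$. Body coordinates in two poses are related by a map $p\mapsto gp+d$.

A \emph{reading} of this map is a pair $(\hat g,\hat d)$ such that
\begin{equation}\label{reading}
\E\hat g=g,\quad \E\hat d=d,\quad |\hat g-g|\le\sigma,\quad|\hat d-d|\le\sigma .
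\end{equation}
Distinct readings are independent. Their laws are otherwise unknown, and may vary with the nodes, the poses and the time.\footnote{If an angle is measured with a symmetric error $\delta$, its complex exponential becomes unbiased after division by $\E\cos\delta$, as in \cite{bh}. Eq.~\eqref{reading} assumes that this calibration has been made.} We make four assumptions.

{\bf A0:} One fixed anchor in $Q$ knows its position and heading. All nodes know $L$.

{\bf A1:} In each round, each agent obtains one reading relating its old and new poses.

{\bf A2:} In each round, nodes within distance $r=20$ can exchange up to $\kappa$ messages and take up to $\kappa$ readings of their relative pose. Here $\kappa$ is a sufficiently large absolute constant.

{\bf A3:} The trajectories are deterministic and unknown. Each agent moves at most distance $1$ per round and may turn arbitrarily. At all times, each point of $Q$ is within $1/20$ of an agent.

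Agents may enter and leave $Q$, and their density has no upper bound. They start with no knowledge of their poses. \emph{The problem is for each agent in $Q$ to estimate its current position.}

Enlarging the unit of length by a factor less than two, we assume in the upper bounds that $L=3n_*+1$, where $n_*$ is a power of two, and that $r\ge10$. The letters $c,C$ denote positive absolute constants that may change from line to line. The norms $\|\cdot\|_p$ use counting measure, and $\|\cdot\|_{p\to q}$ is the operator norm. We write $\rms(Y)=(\E|Y|^2)^{1/2}$.

{\bf Main idea:} An agent can hold a point of the plane by storing its body coordinate, and can pass that point to a neighbor. We call such a point a \emph{landmark}. By Eq.~\eqref{reading}, each operation displaces the landmark by a zero-mean error, whatever the headings are. Affine combinations of landmarks can be computed in any frame. The \emph{true positions} of the landmarks therefore obey a linear system with additive noise. We choose its matrices, and the motion of the agents does not enter them.

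{\bf Challenges and our approach:} The anchor needs order $L^2$ rounds to measure an angle to accuracy $\sigma/L$. The lattice must turn by no more than order $\sigma/L$ in that time. To achieve this we spread its orientation over order $L^2$ landmarks. Convex barycentric weights cannot do so, since they leave the corner landmarks to drift on their own. Section~\ref{geom} resolves this by folding the lattice at its boundary. The lattice must also be grown from the anchor (Section~\ref{alg}), and its remaining fluctuations must be estimated without bias (Section~\ref{sharp}).

\section{A Geometric Approach: The Virtual Lattice}\label{geom}
\subsection{Folding the lattice}
Let $n$ be a power of two. On the ring $\mathbb Z/4n\mathbb Z$, define $\chi(0)=-3n/2$ and $\chi(a+1)=\chi(a)+e_a$, where
\[
e_a=1,\ 2,\ -1,\ -2
\]
on the four successive arcs of $n$ edges. The ring traverses an interval of length $3n$ twice, and the two strands meeting at each end have different spacings. Define
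\begin{equation}\label{H}
(Hf)(a)=\frac{f(a)}2+\frac{e_{a-1}f(a+1)+e_af(a-1)}{2(e_{a-1}+e_a)} .
\end{equation}
This moves each point halfway to its barycentric representation by its two neighbors. At the two folds the barycentric weights are $2$ and $-1$. We have $H1=1$ and $H\chi=\chi$.

The \emph{lattice of order $n$} has one landmark for each $m=(a,b)\in(\mathbb Z/4n\mathbb Z)^2$. Its nominal shape is
\[
w(m)=w_1(m)+\ii w_2(m)=\chi(a)+\ii\chi(b),
\]
which covers a square of side $3n$ four times. Put $P=H\otimes H$ and
\[
D_1f(a,b)=\frac{f(a+1,b)-f(a,b)}{e_a},
\]
and define $D_2$ in the same way in the second variable. Then $D_1w=1$ and $D_2w=\ii$. Let $\mathcal S=\{\alpha+\beta w:\alpha,\beta\in\mathbb C\}$ be the space of similar copies of $w$.

\begin{lem}\label{kernel}
Let $\partial^0=I$, $\partial^1\in\{D_1,D_2\}$ and $\partial^2=P-I$. For $\mu\in\{0,1,2\}$, $1\le p\le q\le\infty$ and $s\ge0$,
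\begin{equation}\label{heat}
\|\partial^\mu P^s\|_{p\to q}\le C\,(1+\min(s,n^2))^{-\frac\mu2-\frac1p+\frac1q}.
\end{equation}
Moreover, $\|P^s-\Pi\|_{\infty\to\infty}\le Ce^{-cs/n^2}$, where $\Pi$ is a projection onto the span of $1,w,\bar w,w_1w_2$. It satisfies $\Pi P=P\Pi=\Pi$ and $\Pi(w_1^2-w_2^2)=0$.
\end{lem}
The proof is in Appendix~\ref{appkernel}. In particular, $\|\Pi\|_{2\to\infty}\le C/n$. Thus every conserved quantity, including the orientation, is spread over order $n^2$ landmarks.

\subsection{Moving and shaping the lattice}
To move the lattice we add small first-order terms to $P$.

\begin{lem}\label{perturb}
Let $U$ be a product of $s\le n^2$ factors $P+v_1D_1+v_2D_2$. The multipliers may differ between factors, and satisfy $\|v_1\|_\infty,\|v_2\|_\infty\le b/n$. Then
\[
\|U\|_{2\to2}+\|U\|_{\infty\to\infty}+\sqrt{1+s}\,\|U\|_{2\to\infty}\le C_b,
\]
where $C_b$ depends only on $b$. If $b\le1$, then $\|U-P^s\|_{\infty\to\infty}\le Cb$.
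\end{lem}

The matrix $P$ does not damp the distortions $\bar w$ and $w_1w_2$. We remove them with the operator $W=\frac12\bar w(D_1+\ii D_2)$, which vanishes on $\mathcal S$.

\begin{lem}\label{shape}
For each $\delta>0$ there are $\eta\in(0,1)$ and integers $J,K$, independent of $n$, such that
\begin{equation}\label{G}
G=\Big[P^{Kn^2}\big(P-\eta n^{-2}W\big)^{n^2}\Big]^J
\end{equation}
satisfies $\dist_\infty(Gf,\mathcal S)\le\delta\|f\|_\infty$ for all $f$.
\end{lem}
Both lemmas are proved in Appendix~\ref{appperturb}. Every factor in Eq.~\eqref{G} fixes $\mathcal S$ pointwise. The absolute constant $\delta$ is chosen in Section~\ref{analysis}.

\section{Compass-Free Localization: Algorithm}\label{alg}
\subsection{Carrying the lattice}
Each landmark is stored by one agent, its \emph{host}, as an index, a round counter and a body coordinate. Let $X_k(m)$ be the global position that this coordinate represents. No agent knows $X_k(m)$.

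Each round executes a matrix $A_k$ with bounded entries. Its rows sum to one and involve only indices that differ by at most one in each coordinate. The round has three parts, each using fresh readings.
\begin{enumerate}
\item The host of $m$ converts the required landmarks to its own frame, using one reading per neighbor. It combines them with the weights in row $m$ of $A_k$.
\item It selects the agent that appears nearest to the result. That agent converts the result to its own frame with a further reading, and becomes the host.
\item The new host moves, and converts the coordinate using its odometry.
\end{enumerate}
Any other data attached to a landmark are copied exactly to the new host.

\subsection{Growing the lattice}
Take nested dyadic subsquares of $[0,3n_*]^2$ that contain the point of this square nearest to the anchor. They have sides $3n$ and centers $c_n$, for $n=1,2,4,\dots,n_*$. The anchor creates the lattice of order $1$ at $F_1=c_1+w$ and hands it to agents.

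For $n=2,4,\dots,n_*$, \emph{stage $n$} starts from a lattice of order $n/2$. The anchor holds a fit $F_{n/2}=\hat\alpha+\hat\beta w$ to that lattice. The stage has five steps.

{\bf Announce.} Execute $P$ for $2n+1$ rounds, while $\hat\alpha,\hat\beta,c_n$ spread from landmark to landmark.

{\bf Refine.} Give the old landmark $(a,b)$ the index $(2a,2b)$, and create the others by bilinear interpolation. This maps $F_{n/2}$ to $F^{(0)}=\hat\alpha+\hat\beta w/2$, where $w$ now has order $n$.

{\bf Steer.} Let $F^{(j)}=\alpha_j+\beta_jw$, for $0\le j\le n^2$, interpolate linearly from $F^{(0)}$ to $c_n+w$. For $j=0,\dots,n^2-1$, execute
\begin{equation}\label{steer}
P+\beta_j^{-1}\big(F^{(j+1)}-F^{(j)}\big)D_1 .
\end{equation}
This matrix maps $F^{(j)}$ to $F^{(j+1)}$.

{\bf Shape.} Execute the factors of $G$, one per round.

{\bf Survey.} Execute $P$ for $n^2$ rounds. The anchor fixes $m_0$ with $c_n+w(m_0)$ nearest to itself. It averages its readings of $X_k(m_0)$ and $D_1X_k(m_0)$ over these rounds. The new fit $F_n\in\mathcal S$ is the element whose value and $D_1$-derivative at $m_0$ equal these averages.

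After stage $n_*$, the lattice enters its \emph{service period} and executes $P$ in every round. Construction takes $O(L^2)$ rounds. Choose $T_0=CL^2$ with $C$ large. The anchor starts a new lattice every $T_0$ rounds, and each is discarded at age $3T_0$. At most three coexist, and they use separate readings between nodes.

Let $X_k^\circ$ be the positions produced by this procedure without noise. They lie in $Q$ and form a copy of $w$ at a scale in $[1/2,1]$. During service, $X^\circ=c_{n_*}+w$.

\begin{definition}
Fix a small absolute constant $\theta>0$. A lattice is \emph{intact} at time $k$ if $\|X_j-X_j^\circ\|_\infty\le\theta$ for all $j\le k$, and every fit computed so far satisfies $\|F_n-c_n-w\|_\infty\le\theta$.
\end{definition}

Let $\mathcal F_k$ be generated by all readings before round $k$.

\begin{lem}\label{noise}
Let $\theta$ and $\sigma$ be small enough. If the lattice is intact at time $k$, then round $k$ can be executed, and every agent hosts $O(1)$ landmarks. The new host of $m$ is within $1/4$ of $X^\circ_{k+1}(m)$ at time $k$. Furthermore,
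\begin{equation}\label{ltv}
X_{k+1}=A_kX_k+\xi_k,
\end{equation}
where, for every $\mathcal F_k$-measurable vector $\varphi$,
\begin{equation}\label{subg}
\E\big[e^{\operatorname{Re}\langle\varphi,\xi_k\rangle}\mid\mathcal F_k\big]\le e^{C\sigma^2\|\varphi\|_2^2}.
\end{equation}
\end{lem}
The proof is in Appendix~\ref{appnoise}. If a lattice is not intact, agents may drop landmarks that exceed their memory or cannot be updated.

\subsection{Reading off a location}
An agent uses the lattice whose age is in $[2T_0,3T_0)$. It picks the apparently nearest landmark $(a,b)$, together with $(a+1,b)$ and $(a,b+1)$. From readings of these three points it computes its own signed barycentric coordinates $\hat\lambda_m$. Given estimates $\hat X(m)$ of the three positions, it outputs the projection $x_k^i$ of $\sum_m\hat\lambda_m\hat X(m)$ onto $Q$. If it cannot do this, it outputs any point of $Q$.

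On an intact lattice, the triangle is uniformly nondegenerate and at bounded distance from the agent. Hence the $\hat\lambda_m$ are bounded and within $C\sigma$ of the true coordinates. Both sets of coordinates sum to one, so
\begin{equation}\label{output}
|x_k^i-x_k^{i*}|\le C\sigma+C\max_m|\hat X(m)-X_k(m)| .
\end{equation}
The maximum can be taken over a deterministic set of $O(1)$ landmarks whose noise-free positions are near $x_k^{i*}$. The \emph{basic algorithm} uses $\hat X=X^\circ$.

\section{Compass-Free Localization: Analysis}\label{analysis}
We first show that errors do not accumulate from stage to stage. Let $\tau$ be the first time at which a given lattice is not intact, with $\tau=\infty$ if there is none in its lifetime.

\begin{lem}\label{stable}
There is a random variable $Z\ge0$ with
\begin{equation}\label{tail}
\Pr(Z>z)\le CL^4\exp\Big(-\frac{cz^2}{\sigma^2\log L}\Big)
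\end{equation}
such that, up to and including time $\tau$, all the quantities $\|X_k-X_k^\circ\|_\infty$ and $\|F_n-c_n-w\|_\infty$ are at most $C(\sigma+Z)$.
\end{lem}
\begin{proof}
Set all noise from round $\tau$ onward to zero. Consider a stage $n$ that starts before $\tau$, and count time from its start. Conditionally on the past, all its matrices are determined, and the multipliers in Eq.~\eqref{steer} are $O(1/n)$.

Define the \emph{reference} to be $F_{n/2}$ while announcing, $F^{(j)}$ while steering, and $c_n+w$ afterwards. Each $A_k$ maps the reference to the next one. The deviation $u_k$ of $X_k$ from the reference is therefore
\begin{equation}\label{duh}
u_k=\Phi_{k,0}u_0+\sum_{j<k}\Phi_{k,j+1}\xi_j,
\end{equation}
where $\Phi_{k,j}=A_{k-1}\cdots A_j$.

The stage consists of $O(1)$ segments. Each is the refinement, a power $P^s$ with $s=O(n^2)$, or a product as in Lemma~\ref{perturb}. Split $\Phi_{k,j}$ accordingly. Use the $2\to\infty$ bound on the longest piece, the $2\to2$ bound before it, and the $\infty\to\infty$ bound after it. This gives
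\[
\|\Phi_{k,j}\|_{\infty\to\infty}\le C,\qquad
\|\Phi_{k,j}\|_{2\to\infty}^2\le \frac C{1+k-j}.
\]
By Eq.~\eqref{subg}, each entry of the sum in Eq.~\eqref{duh} is sub-Gaussian with variance proxy $C\sigma^2\log L$. The same holds during service.

Next consider the contribution to $F_n(m_0)$ and $nD_1F_n$ of the noise generated during the survey. The anchor's own readings contribute variance proxy $C\sigma^2$. The lattice noise contributes at most $C\sigma^2\log L$ to $F_n(m_0)$, by the preceding bound and convexity. For $nD_1F_n$, let $\rho_s$ be row $m_0$ of $D_1P^s$. If $s\le s'\le n^2$, Lemma~\ref{kernel} gives
\[
|\langle \rho_s,\rho_{s'}\rangle|\le\|\rho_s\|_1\|\rho_{s'}\|_\infty\le \frac{C}{(1+s)^{1/2}(1+s')^{3/2}}.
\]
Hence $\|\sum_{s\le t}\rho_s\|_2^2\le C\log L$ for $t\le n^2$. Each of the $n^2$ noise vectors enters $nD_1F_n$ with such a sum, divided by $n$, as its coefficient. The variance proxy is again $C\sigma^2\log L$.

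Let $Z$ be the largest modulus of all these noise terms, over the stages and the service period. There are $O(L^4)$ of them, which proves Eq.~\eqref{tail}.

Let $E_n=\|X-F_n\|_\infty$ at the end of stage $n$, and note that $E_1\le C\sigma$ at creation. Let $\Lambda f$ be the fit obtained from a noiseless survey started at $f$. The map $\Lambda$ is linear and fixes $\mathcal S$. Also,
\[
\|\Lambda\|_{\infty\to\infty}\le C+Cn\cdot n^{-2}\sum_{s<n^2}(1+s)^{-1/2}\le C .
\]
Thus $\|(P^{n^2}-\Lambda)f\|_\infty\le C_1\dist_\infty(f,\mathcal S)$.

When shaping starts, the first term of Eq.~\eqref{duh} is at most $C_2E_{n/2}$. Neither $C_1$ nor $C_2$ depends on $\delta$. Lemma~\ref{shape} now gives
\[
E_n\le C_1C_2\delta E_{n/2}+CZ .
\]
Choose $\delta=1/(2C_1C_2)$. Then $E_n\le C(\sigma+Z)$ for every completed stage, and Eq.~\eqref{duh} gives the same bound for $\|u_k\|_\infty$.

At the end of a stage, $\|F_n-c_n-w\|_\infty\le E_n+\|u_k\|_\infty$. The reference of the next stage differs from $X^\circ$ by at most this amount. This proves both assertions.
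\end{proof}

Suppose from now on that $\sigma\log L\le c_0$, for a small absolute constant $c_0$. The event $\tau<\infty$ forces $Z\ge c$. Moreover, $1/(\sigma^2\log L)$ is at least $1/(c_0\sigma)$ and at least $c_0^{-2}\log L$. Eq.~\eqref{tail} therefore yields
\begin{equation}\label{fail}
\Pr(\tau<\infty)\le\sigma^2L^{-10},\qquad \rms(Z)\le C\sigma\log L .
\end{equation}

\begin{thm}\label{basic}
Assume Eq.~\eqref{reading}, {\bf A0--A3}, and $\sigma\log L\le c_0$. The basic algorithm stores $O(1)$ numbers per agent. For each $k\ge CL^2$, with probability at least $1-L^{-10}$, all agents in $Q$ satisfy
\[
|x_k^i-x_k^{i*}|\le C\sigma\log L .
\]
\end{thm}
\begin{proof}
By Eq.~\eqref{tail}, the lattice in use has $Z\le C\sigma\log L$ with the stated probability. On this event it is intact, by Lemma~\ref{stable} and the choice of $c_0$. Apply Eq.~\eqref{output}. The memory bound follows from Lemma~\ref{noise}.
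\end{proof}

\section{Localization with size-independent error}\label{sharp}
To remove the logarithm, we estimate the displacement of the lattice from its strain, which can be measured without a compass. These estimates affect only the output and are never fed back to the landmarks. In this section $n=n_*$, and time is counted from the start of service.

\subsection{Measuring strain without bias}
The squared length of an edge contains the square of its error. The mean of that term is unknown, and summing it across the lattice could give an error of order $\sigma^2L$. We avoid this by taking inner products between two lattices.

{\bf M1:} Alongside each lattice $X$, run a lattice $X'$ with separate readings between nodes and with all centers $c_n$ shifted by $d_0=(1+\ii)/2$.

The shifted squares still lie in $Q$, so Section~\ref{analysis} applies to $X'$. Write
\[
u=X-X^\circ,\quad u'=X'-X^\circ-d_0,\quad v=\tfrac12(u+u').
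\]
During service, $X^\circ$ takes values in $\mathbb Z^2$. By Lemma~\ref{noise}, the new hosts of $X$ are within $1/4$ of $\mathbb Z^2$, and those of $X'$ are within $1/4$ of $\mathbb Z^2+d_0$. These deterministic sets of agents are disjoint, so the lattices share no odometry. While both are intact, \emph{$\xi_k$ and $\xi'_k$ are independent given $\mathcal F_k$.}

Split each cell of the index torus into two triangles. On each triangle, let $\nabla f$ be the real $2\times2$ gradient of the linear interpolant of $f$, in the coordinates $w$. Its columns are values of $D_1f$ and $D_2f$. Put $\varepsilon(f)=\sym\nabla f$, where $\sym A=(A+A^\top)/2$. Since $\nabla X^\circ=I$,
\begin{equation}\label{strain}
\tfrac12\big[\sym(\nabla X^\top\nabla X')-I\big]
=\varepsilon(v)+\tfrac12\sym(\nabla u^\top\nabla u').
\end{equation}
The left side is unchanged by a rotation of the frame. In each round, the host of one vertex of the triangle evaluates it, using fresh and separate readings for $X$ and $X'$. Call the result $\hat\varepsilon_k$. Its reading errors are $O(\sigma)$. Given $\mathcal F_k$, they have mean zero and are independent between triangles.

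\subsection{From strain to displacement}
Let $\mathcal R=\{\alpha+\ii\omega w:\alpha\in\mathbb C,\ \omega\in\mathbb R\}$ be the infinitesimal rigid motions. The arcs of the ring divide the torus into $16$ patches of $n\times n$ cells. Subdivide each patch dyadically down to single cells. This gives a tree of \emph{boxes}, whose root is the whole torus. Write $\ell(B)$ for the side of a box in cells, and $B^+$ for its parent.

For a box other than the root, let $R_Bv\in\mathcal R$ be the least-squares fit to $v$ on the vertices of $B$. For the root, let $R_*v$ be the least-squares fit to $\Pi v$. All these maps fix $\mathcal R$. Put $\Delta_B=R_B-R_{B^+}$. For each cell $B_0$,
\begin{equation}\label{tele}
R_{B_0}v=R_*v+\sum_{B\supseteq B_0}\Delta_Bv .
\end{equation}
Here and below, sums over boxes exclude the root.

For $\varrho\in\mathcal R$, let $|\varrho|_B$ be its largest modulus on $B$. With $\ell=\ell(B)$,
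\begin{equation}\label{lever}
|R_Bv|_B\le \frac C\ell\|v\|_{2,B},\qquad \|\varrho\|_\infty\le \frac{Cn}\ell|\varrho|_B .
\end{equation}
These follow from the equivalence of norms on affine functions. For the root we also use $\|\Pi\|_{2\to2}\le C$.

\begin{lem}\label{korn}
For each box $B$ other than the root, there is a linear map $S_B$ from arrays of symmetric matrices on the triangles of $B^+$ to $\mathcal R$ such that
\[
\Delta_Bv=S_B\,\varepsilon(v),\qquad |S_Bf|_B\le C\|f\|_{2,B^+}.
\]
\end{lem}
The proof is in Appendix~\ref{appkorn}. The maps $S_B$ depend only on $n$ and $B$, and we regard their coefficients as part of the program. The next two modifications begin at time $n^2$.

{\bf M2:} Each box $B$ of side $\ell$, other than the root, averages $S_B\hat\varepsilon_k$ over a window of $\ell$ rounds. Its landmarks receive the result $\hat\Delta_B$, and the procedure repeats.

To do this, the landmarks of $B^+$ accumulate their own contributions. They sum them along a spanning tree of depth $O(\ell)$ and send the total back. The data in $\hat\Delta_B$ are thus at most $C\ell$ rounds old. Each landmark needs $O(1)$ numbers per scale.

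{\bf M3:} Fix a cell $B_a$ nearest to the anchor. The anchor reads $v_k$ on its vertices directly, obtaining $\hat v_k$. Over successive windows of $n^2$ rounds, the network computes the average $\hat R$ of
\[
R_{B_a}\hat v_k-\sum_{B\supseteq B_a}S_B\hat\varepsilon_k
\]
in the same way, and sends it to all landmarks.

For a landmark $m$, fix a cell $B_m$ having $m$ as a vertex. The midpoint $Y(m)=(X(m)+X'(m))/2$ is estimated by
\begin{equation}\label{est}
\hat Y(m)=X^\circ(m)+\frac{d_0}2+\hat R(m)+\sum_{B\supseteq B_m}\hat\Delta_B(m).
\end{equation}
Agents compute their outputs as in Section~\ref{alg}, with $Y,\hat Y$ in place of $X,\hat X$. We take $T_0$ large enough that all terms are available by age $2T_0$.

\subsection{Error analysis}
We analyze a stopped version of the service period. From the first time that either lattice is not intact, set all lattice noise and all reading errors to zero. If this happens by time $0$, also set $u_0=u_0'=0$. Define $u_{k+1}=Pu_k+\xi_k$ throughout, and likewise for $u'$. The stopped and actual systems agree unless a lattice fails.

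By Lemma~\ref{stable}, the initial error $E=\max(\|u_0\|_\infty,\|u'_0\|_\infty)$ satisfies
\begin{equation}\label{E}
E\le1,\qquad \rms(E)\le C\sigma\log L .
\end{equation}

\begin{lem}\label{avg}
In the stopped system, the following hold at times in $[n^2,3T_0]$.
\begin{enumerate}
\item[(a)] Let $S$ be a deterministic array supported on a box of side $\ell$, with $\|S\|_2\le1$. For a window of $T\le n^2$ rounds,
\begin{multline*}
\rms\Big(\frac1T\sum_k\langle S,\hat\varepsilon_k-\varepsilon(v_k)\rangle\Big)\\
\le C\sigma\Big(T^{-1/2}+\frac\ell nT^{-1/4}\Big).
\end{multline*}
\item[(b)] If $0\le s\le C\ell(B)$, then
\[
\rms\big(|\Delta_B(v_k-v_{k-s})|_B\big)\le C\sigma\,\ell(B)^{-1/2}.
\]
\item[(c)] Each entry of $D_1v_k$ and $D_2v_k$ has $\rms$ at most $C\sigma$.
\end{enumerate}
\end{lem}
The proof is in Appendix~\ref{appavg}. We can now prove the main result.

\begin{thm}\label{main}
There are absolute constants $c_0,C$ such that the following holds under Eq.~\eqref{reading}, {\bf A0--A3}, and $\sigma\log L\le c_0$. The algorithm with modifications {\bf M1--M3} uses $O(\log L)$ real numbers per agent and per message. For every $k\ge CL^2$ and every agent $i$ that lies in $Q$ at time $k$,
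\[
\E\,|x_k^i-x_k^{i*}|^2\le C\sigma^2 .
\]
\end{thm}
\begin{proof}
By Eq.~\eqref{fail} and the projection onto $Q$, failure of either lattice contributes at most $CL^2\sigma^2L^{-10}$. By Eq.~\eqref{output}, it remains to show that $\rms(\hat Y(m)-Y_k(m))\le C\sigma$ in the stopped system. By Eqs.~\eqref{tele} and~\eqref{est}, this error is the value at $m$ of
\[
(R_{B_m}v_k-v_k)+\sum_{B\supseteq B_m}(\hat\Delta_B-\Delta_Bv_k)+(\hat R-R_*v_k).
\]
The first term is bounded by a constant times the differences of $v_k$ within one cell. Its $\rms$ is $O(\sigma)$ by Lemma~\ref{avg}(c).

For a box of side $\ell$, compare $\hat\Delta_B$ with the average of $\Delta_Bv$ over its window. Apply Lemma~\ref{avg}(a), with $T=\ell$, to the three real coordinates of $S_B$. By Lemma~\ref{korn}, the difference has $\rms$ at most $C\sigma\ell^{-1/4}$ in the norm $|\cdot|_B$. By Lemma~\ref{avg}(b), the window average differs from $\Delta_Bv_k$ by $C\sigma\ell^{-1/2}$ in the same sense. Both bounds are summable over dyadic $\ell$, so the second term has $\rms$ at most $C\sigma$.

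For the third term, let $\bar R$ be the average of $R_*v$ over the window of $\hat R$. The anchor's averaged reading errors have $\rms$ at most $C\sigma/n$. Use Eq.~\eqref{tele} for $B_a$, the second bound in Eq.~\eqref{lever}, and Lemma~\ref{avg}(a) with $T=n^2$. They give
\begin{align*}
\rms\|\hat R-\bar R\|_\infty
&\le C\sigma+C\sigma\sum_{\ell}\frac n\ell\Big(\frac1n+\frac\ell{n^{3/2}}\Big)\\
&\le C\sigma,
\end{align*}
where $\ell$ runs over $1,2,4,\dots,n$.

Finally, $R_*P=R_*$ because $\Pi P=\Pi$. Hence $R_*v_k$ is a martingale. By Eqs.~\eqref{subg} and~\eqref{lever}, its increments at $m$ have variance at most $C\sigma^2/n^2$. The window is $O(n^2)$ rounds old, so $\rms((\bar R-R_*v_k)(m))\le C\sigma$.
\end{proof}

\section{Performance limits}\label{limits}
The following bound allows unlimited memory and communication.

\begin{thm}\label{lower}
Let $0<\sigma\le1$. There is a noise law satisfying Eq.~\eqref{reading} with the following property. For every $t\ge1$ and every estimator of the current positions based on all readings from the last $t$ rounds, there is a network of $O(L^2)$ agents satisfying {\bf A0--A3} in which some agent in $Q$ has mean-square error at least
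\[
c\,\sigma^2\big(1+L^2/t\big).
\]
\end{thm}
\begin{proof}
Let the error of each reading be $\sigma$ times a vector with a fixed symmetric density $f$. Choose $f$ supported in the unit ball of $\mathbb C^2$, with $\sqrt f$ continuously differentiable. Shifting the mean of a reading by $z$ changes its law by at most $C|z|^2/\sigma^2$ in squared Hellinger distance. These squared distances are subadditive over independent readings.

We use Le Cam's two-point bound \cite[Ch.~2]{tsy}. If two laws satisfy $\int(\sqrt p-\sqrt q)^2\le1/4$ and their parameters are at distance $d$, then every estimator has mean-square error at least $d^2/16$ under one of them.

Place stationary agents on a square grid of spacing $0.06$ through the anchor, filling the disc of radius $2L$ around it. For the alternative, rotate all agents and their headings about the anchor by $\phi=c\sigma/\sqrt t$. Both networks satisfy {\bf A3} and have the same neighbors. Only readings involving the anchor change. There are $O(t)$ of them, and each mean changes by $O(\phi)$. The two-point bound therefore applies for small $c$. Some agent lies in $Q$ in both networks and is at least $L/4$ from the anchor. Its two positions differ by at least $cL\phi$, which gives the bound $c\sigma^2L^2/t$.

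For a second alternative, displace one interior agent by $c\sigma$ at the current time only. No grid distance equals $20$, so the neighbors are unchanged for small $c$. Only $O(1)$ readings change, which gives the bound $c\sigma^2$. Take the larger of the two bounds.
\end{proof}

Thus the error in Theorem~\ref{main} has optimal order, and reaching it requires $\Omega(L^2)$ rounds. The proof also explains the heading in {\bf A0}. If the anchor's frame is rotated with the agents, no reading changes. A fixed anchor that knows only its position cannot determine the orientation of the network.

\section{Conclusions}\label{concl}
One anchor can localize a compass-free mobile network with mean-square error $O(\sigma^2)$, after an optimal start-up time of $O(L^2)$ rounds. The method applies barycentric updates to virtual points whose true positions evolve linearly, whatever the agents' headings are.

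The result needs coverage of the square, motion that is independent of the noise, and independent, bounded, unbiased readings with $\sigma\log L\le c_0$. The last condition keeps all landmarks near their intended places at once. We do not know whether it can be removed, or whether coverage can be replaced by the intermittent contacts allowed in \cite{vch}. We have made no attempt to optimize the constants.

\appendices
\section{Proof of Lemma~\ref{kernel}}\label{appkernel}
We solve the ring dynamics by reflection. The shift $a\mapsto a+2n$ negates $e_a$ and $\chi$, and so commutes with $H$. It suffices to treat functions with $f(a+2n)=\pm f(a)$. Such a function is determined by
\[
\mathbf z(j)=(f(j),f(-j)),\qquad 0\le j\le n.
\]
Define involutions $\mathbf R,\mathbf R'$ of $\mathbb C^2$ by
\begin{align*}
\tfrac12(I+\mathbf R)(p,q)&=(2p-q)\,(1,1),\\
\tfrac12(I+\mathbf R')(p,q)&=\tfrac13(2p\pm q)\,(1,\pm1).
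\end{align*}
Then $\mathbf R$ fixes $(1,1)$ and negates $(1,2)$, while $\mathbf R'$ fixes $(1,\pm1)$ and negates $(1,\mp2)$. In particular, $\mathbf R$ fixes $\mathbf z(0)$ and $\mathbf R'$ fixes $\mathbf z(n)$. We may therefore extend $\mathbf z$ to $\mathbb Z$ by
\[
\mathbf z(-j)=\mathbf R\mathbf z(j),\qquad \mathbf z(2n-j)=\mathbf R'\mathbf z(j).
\]
Convolution with $(\frac14,\frac12,\frac14)$ preserves these symmetries. Comparing with Eq.~\eqref{H} at $j=0$, at $j=n$ and in between shows that it acts on $f$ as $H$.

We have $\mathbf z(j+2n)=\mathbf M\mathbf z(j)$, where $\mathbf M=\mathbf R'\mathbf R$. This matrix has determinant one. It fixes $(1,1)$ for the upper sign and $(1,2)$ for the lower sign. Hence $(\mathbf M-I)^2=0$, and
\begin{equation}\label{unfold}
\mathbf z(j)=\mathbf y_0(j)+\frac jn\,\mathbf y_1(j),
\end{equation}
where $\mathbf y_1=\frac12(\mathbf M-I)\mathbf z$ and $\mathbf y_0$ are both $2n$-periodic. Their $\ell^p$ norms over a period are at most $C\|f\|_p$.

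The $s$-fold convolution kernel has Fourier transform $\lambda(\omega)^s$, where $\lambda(\omega)=\cos^2(\omega/2)$. Shift the contour of its Fourier integral by $\pm\ii/\sqrt{1+s}$. For $\mu\le2$, this bounds its $\mu$th difference at $j$ by
\[
C(1+s)^{-(1+\mu)/2}e^{-|j|/\sqrt{1+s}} .
\]
For $s\le n^2$, half of the exponential decay absorbs the linear factor in Eq.~\eqref{unfold}. Young's inequality on a period then gives
\begin{equation}\label{oned}
\|\partial^\mu H^s\|_{p\to q}\le C(1+s)^{-\frac12(\mu+\frac1p-\frac1q)} ,
\end{equation}
where $\partial^1$ is the difference quotient on the ring and $\partial^2=H-I$.

For $s\ge n^2$, expand $\mathbf y_0,\mathbf y_1$ in the frequencies $\omega=\pi l/n$, $-n<l\le n$. The coefficients are $O(\|f\|_\infty)$. Convolution multiplies $e^{\ii\omega j}$ by $\lambda^s$, and maps $je^{\ii\omega j}$ to $(j\lambda^s-\ii(\lambda^s)')e^{\ii\omega j}$. The terms with $l=0$ are fixed. Since $\lambda\le e^{-\omega^2/4}$, the others sum to $O(e^{-cs/n^2})\|f\|_\infty$ on $[0,n]$.

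Thus $H^s$ converges at this rate to a bounded projection $\Pi_1$ onto its fixed space. For $s>n^2$, split off $\lfloor n^2/2\rfloor$ factors at each end of $H^s$ and pass through $\ell^\infty$. This gives Eq.~\eqref{oned} with $n^2$ in place of $s$.

The equation $Hf=f$ says that $(f(a+1)-f(a))/e_a$ is constant. The fixed space is therefore spanned by $1$ and $\chi$. The function $\Pi_1\chi^2$ is invariant under the shift by $2n$, and so is constant.

Put $\Pi=\Pi_1\otimes\Pi_1$. For $p\le q$, Minkowski's inequality gives $\|A\otimes B\|_{p\to q}\le\|A\|_{p\to q}\|B\|_{p\to q}$. Together with $P-I=(H-I)\otimes H+I\otimes(H-I)$, this proves all the claims.\qed

\section{Proofs of Lemmas~\ref{perturb} and~\ref{shape}}\label{appperturb}
\begin{proof}[Proof of Lemma~\ref{perturb}]
Write the factors as $P+V_j$, in order of application, and let $U_j$ be the product of those after the $j$th. Then
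\begin{equation}\label{duh2}
U=P^s+\sum_{j=0}^{s-1}U_jV_jP^j .
\end{equation}
By Lemma~\ref{kernel}, $\|V_jP^j\|_{p\to p}\le Cb/(n\sqrt{1+j})$.

Take $\gamma=0$ for the norms $2\to2$ and $\infty\to\infty$, and $\gamma=\frac12$ for $2\to\infty$. For $h\ge1$, let $\Psi$ be the supremum of $(1+s)^\gamma e^{-hs/n^2}\|U\|$ over all admissible products. It is finite, and Eq.~\eqref{duh2} gives
\[
\Psi\le C+\Psi\,\frac{Cb}n\max_{s\le n^2}\sum_{j<s}\Big(\frac{1+s}{s-j}\Big)^\gamma\frac{e^{-h(1+j)/n^2}}{\sqrt{1+j}} .
\]
The terms with $j\le s/2$ sum to at most $Cn/\sqrt h$. The rest sum to at most $C\sqrt s\,e^{-hs/(2n^2)}\le Cn/\sqrt h$. Taking $h=C(1+b^2)$ gives $\Psi\le C$, which proves the first claim. Substituting it into Eq.~\eqref{duh2} proves the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{shape}]
Let $U=(P-\eta n^{-2}W)^{n^2}$, and use the norm $\infty\to\infty$. Lemmas~\ref{kernel} and~\ref{perturb} give $\|W\Pi\|\le C$ and $\Pi U_j=\Pi+O(\eta)$. By Eq.~\eqref{duh2},
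\[
\Pi U\Pi=\Pi-\eta\,\Pi W\Pi+O(\eta^2).
\]
Direct computation gives $W1=Ww=0$, $W\bar w=\bar w$, and
\[
W(w_1w_2)=w_1w_2+\tfrac\ii2(w_1^2-w_2^2).
\]
So $\Pi W=\operatorname{diag}(0,0,1,1)$ in the basis $1,\,w/n,\,\bar w/n,\,w_1w_2/n^2$ of the range of $\Pi$. The coefficient norm in this basis is equivalent to $\|\cdot\|_\infty$, uniformly in $n$, by evaluation at the four corners.

The map $\Pi U$ fixes the first two basis vectors. For a small absolute $\eta$, it therefore contracts the last two coefficients by a factor $1-\eta/2$. Consequently
\[
\dist_\infty((\Pi U)^Jf,\mathcal S)\le C(1-\eta/2)^{J-1}\|f\|_\infty .
\]
Choose $J$ to make the factor at most $\delta/2$. By Lemma~\ref{kernel}, we can then choose $K$ so that $\|G-(\Pi U)^J\|\le\delta/2$ for all $n$.
\end{proof}

\section{Proof of Lemma~\ref{noise}}\label{appnoise}
By induction, the host of $m$ at time $k$ is within $5/4$ of $X_k^\circ(m)$. Hosts of adjacent indices are then within distance $6$ of each other, and all stored coordinates are bounded. A unit disc contains $O(1)$ noise-free positions, counted with multiplicity, so each agent hosts $O(1)$ landmarks.

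The rows of $A_k$ sum to one, so $A_k$ commutes with every change of frame $p\mapsto gp+d$. Exact readings would thus give $X_{k+1}=A_kX_k$. A conversion with a noisy reading adds the error $(\hat g-g)p+(\hat d-d)$, multiplied in global coordinates by a number of modulus one. This proves Eq.~\eqref{ltv}, with $\|\xi_k\|_\infty\le C\sigma$.

Condition on everything preceding one of the three sets of conversions, including any host selections already made. The error added by that set is a linear function of independent zero-mean reading errors, with bounded coefficients. Each reading affects $O(1)$ landmarks, and each landmark depends on $O(1)$ readings. Hoeffding's lemma gives Eq.~\eqref{subg} for that set. Successive conditioning gives it for their sum.

Finally, intactness implies $\|A_kX_k-X^\circ_{k+1}\|_\infty\le C\theta$. By {\bf A3}, some agent is within $1/20$ of $X^\circ_{k+1}(m)$, and it is in range of the current host. The selected agent is therefore within $1/20+C(\theta+\sigma)\le1/4$ of that point. It then moves by at most $1$, which closes the induction. The anchor's initial handover starts the induction in the same way.\qed

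\section{Proof of Lemma~\ref{korn}}\label{appkorn}
We use Korn's inequality \cite[Ch.~I]{osy}. For a fixed rectangle $\Omega$ and every $v\in H^1(\Omega;\mathbb R^2)$, there is an infinitesimal rigid motion $\varrho$ with
\[
\|v-\varrho\|_{H^1(\Omega)}\le C_\Omega\|\sym\nabla v\|_{L^2(\Omega)} .
\]
A box $B$ other than the root is mapped by $w$ to a rectangle with sides in $\{\ell,2\ell\}$. Rescale, and apply the inequality to the piecewise linear interpolant of $v$. Its $L^2$ norm is comparable to the $\ell^2$ norm on vertices. Hence some $\varrho_B\in\mathcal R$ satisfies
\begin{equation}\label{K}
\ell^{-1}\|v-\varrho_B\|_{2,B}+\|\nabla(v-\varrho_B)\|_{2,B}\le C\|\varepsilon(v)\|_{2,B}.
\end{equation}

Eq.~\eqref{K} also holds for the root. On a side of a patch, summing differences along rows gives the trace bound
\[
\|f\|_{2,\rm side}^2\le C\big(n^{-1}\|f\|_2^2+n\|\nabla f\|_2^2\big).
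\]
So the rigid motions of two adjacent patches differ by $O(\|\varepsilon(v)\|_2)$ in quadratic mean on their common side. Their difference is complex-affine in $w$, and that side has length at least $n$. The same bound therefore holds uniformly on the whole square. There are only $16$ patches, so one rigid motion serves for all of them.

Since $\Delta_B$ vanishes on $\mathcal R$, Eqs.~\eqref{lever} and~\eqref{K} give
\[
|\Delta_Bv|_B=|\Delta_B(v-\varrho_{B^+})|_B\le C\|\varepsilon(v)\|_{2,B^+}.
\]
Thus $\varepsilon(v)\mapsto\Delta_Bv$ is well defined and bounded on the strains of $B^+$. Extend it by zero on their orthogonal complement to obtain $S_B$.\qed

\section{Proof of Lemma~\ref{avg}}\label{appavg}
All times are $O(n^2)$, so Eq.~\eqref{heat} holds with $1+s$ in place of $1+\min(s,n^2)$. Since $P$ is real, we may treat one real component of $u$ and one of $u'$ at a time. By Eq.~\eqref{subg}, their noises are martingale differences with conditional covariance at most $C\sigma^2I$.

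Write $u_k=u_k^0+u_k^1$, with $u^0_k=P^ku_0$, and similarly for $u'$. Let $D=(D_1,D_2)$, with rows indexed by edges $e$. For $k\ge n^2$,
\begin{equation}\label{init}
\|Du_k^0\|_\infty\le CE/n .
\end{equation}
Let $\rho_{e,k}$ be the coefficient vector of $Du^1_k(e)$ with respect to all the noise variables. Put $\Gamma_{k,k'}(e,f)=\langle\rho_{e,k},\rho_{f,k'}\rangle$. For $k'=k+s$ with $s\ge0$,
\[
\Gamma_{k,k'}=\sum_{j<k}DP^j(DP^{j+s})^\top .
\]
A row of the $j$th term has $\ell^2$ norm at most $\|DP^j\|_{\infty\to\infty}\|DP^{j+s}\|_{1\to2}$. A column has $\ell^2$ norm at most $\|DP^j\|_{2\to2}\|DP^{j+s}\|_{2\to\infty}$. Both are at most $C(1+j)^{-1/2}(1+j+s)^{-1}$. Summing over $j$, every row and column of $\Gamma_{k,k'}$ has $\ell^2$ norm at most
\begin{equation}\label{gamma}
C(1+|k-k'|)^{-1/2}.
\end{equation}
Part (c) follows from Eqs.~\eqref{E}, \eqref{init} and~\eqref{gamma}.

\emph{Part (a).} The reading errors in $\hat\varepsilon$ contribute $C\sigma T^{-1/2}$. By Eq.~\eqref{strain}, what remains is a sum of $O(1)$ expressions
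\[
\frac1T\sum_k\sum_eS_e\,Du_k(e)\,Du'_k(e'),
\]
where $e\mapsto e'$ is injective, $\|S\|_2\le1$ and $\|S\|_1\le C\ell$. Split both factors into their initial and noise parts.

The product of the two initial parts is at most $C\ell E^2/n^2$. By Eq.~\eqref{E}, its $\rms$ is at most $C\sigma\ell n^{-2}\log L$. This is at most $C\sigma(\ell/n)T^{-1/4}$, because $T\le n^2$.

For a mixed product, condition on $\mathcal F_0$. The initial factor is at most $C/n$. By Eq.~\eqref{gamma}, the $\rms$ is at most
\[
\frac{C\sigma}n\sum_e|S_e|\Big(\frac1{T^2}\sum_{k,k'}|\Gamma_{k,k'}(e,e)|\Big)^{1/2}\le \frac{C\sigma\ell}{nT^{1/4}},
\]
with $e'$ in place of $e$ for the other mixed product.

The product of the two noise parts has the form $\sum_{j,j'}\xi_j^\top M_{jj'}\xi'_{j'}$, with the deterministic matrix
\[
M=\frac1T\sum_{k,e}S_e\,\rho_{e,k}\,\rho_{e',k}^\top .
\]
We claim that its second moment is at most $C\sigma^4\|M\|_F^2$. The terms with $j>j'$ form a martingale in $j$. Applying the conditional covariance bound first to $\xi_j$, and then to $\sum_{j'<j}M_{jj'}\xi'_{j'}$, proves the claim for them. The terms with $j<j'$ are symmetric. By the conditional independence in {\bf M1}, the terms with $j=j'$ are martingale differences with variances at most $C\sigma^4\|M_{jj}\|_F^2$. This proves the claim.

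Now
\[
\|M\|_F^2=\frac1{T^2}\sum_{k,k'}\sum_{e,f}S_eS_f\,\Gamma_{k,k'}(e,f)\,\Gamma_{k,k'}(e',f').
\]
By Eq.~\eqref{gamma} and Cauchy--Schwarz, the matrix with entries $|\Gamma_{k,k'}(e,f)\Gamma_{k,k'}(e',f')|$ has row and column sums at most $C/(1+|k-k'|)$. The same bound holds for its $2\to2$ norm. Hence $\|M\|_F^2\le C\log(2T)/T$. Since $\sigma^2\log(2T)\le C$, this part has $\rms$ at most $C\sigma T^{-1/2}$.

\emph{Part (b).} Let $\ell=\ell(B)$. By Eq.~\eqref{lever}, it suffices to bound $\langle\varphi,u_k-u_{k-s}\rangle$ for $\varphi$ supported on $B^+$ with $\|\varphi\|_2\le C/\ell$. Such a vector has $\|\varphi\|_1\le C$. Eq.~\eqref{heat}, with $\mu=0$ and $\mu=2$, gives
\[
\|(P^s-I)P^j\|_{p\to p}\le C\min\Big(1,\frac s{1+j}\Big).
\]
The initial part is therefore at most $CEs/n^2$, and its $\rms$ is at most $C\sigma\ell^{-1/2}$. The noise part has variance at most
\[
C\sigma^2\|\varphi\|_2^2\Big(s+\sum_{j\ge0}\min\Big(1,\frac s{1+j}\Big)^2\Big)\le \frac{C\sigma^2s}{\ell^2}\le\frac{C\sigma^2}\ell .
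\]
The same bounds hold for $u'$, which completes the proof.\qed

\end{document}
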